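# Sharp Sampling Rates for the Safety of Convex Sets Under Control Barrier Function Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions (CBFs) can keep the whole body of a robot at a prescribed distance from an obstacle. Usevitch and Sahleen showed that one smooth constraint suffices in continuous time, once both bodies are replaced by log-sum-exp overapproximations. This paper determines what a single constraint costs when the input is updated only every $\tau$ seconds. For any two polytopes in $\mathbb R^N$, the worst-case loss of safety distance has order $\epsilon^{-1}\log(1+\tau e^{\Gamma\epsilon})$, where $\epsilon$ is the tightness parameter and $\Gamma>0$ is explicit. The best accuracy of the method is therefore of order $1/\log(1/\tau)$. One extra term in the overapproximation improves this to $\sqrt\tau$. At a given gain, no filter with fewer than $N$ affine constraints does better, whether smooth or not, while $N$ constraints give exact safety. We also obtain matching bounds for general convex bodies, and show that the loss occurs for a unicycle under a constant command.

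## I. Introduction

CBF safety filters correct a nominal input by solving a quadratic program (QP) with affine constraints [2]. For a robot with a convex body, the natural barrier is its distance to the obstacle. This distance is nonsmooth for polytopes. One can work with it directly [3], [4], or recover differentiability through strict convexity [5], [6] or a modified distance [7]. Usevitch and Sahleen [1] obtain strict convexity from arbitrarily tight log-sum-exp (LSE) overapproximations. Their QP has one row per obstacle, whereas nonsmooth methods may need many.

The guarantee in [1] holds in continuous time, but a computer holds each input until the next update. Existing sampled-data theory gives sufficient margins and rates for a given barrier [8]–[10]. Failures caused by sampling have been studied where the input gradient of the barrier vanishes, and multiple barriers have been proposed as a remedy [11]. That gradient never vanishes for a fully actuated rigid body. To our knowledge, neither the rate required by the LSE method nor a lower bound valid for all barriers was known.

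We therefore ask: how fast must a filter with a given number of rows be run to enforce a safety distance to a given accuracy? Our contributions are the following.

- We determine the loss of safety distance of the LSE filter up to constant factors, for every pair of polytopes. Keeping it at the order of the smoothing error requires an update rate of order $e^{\Gamma\epsilon}$.
- We prove a lower bound on the rate of every filter with $m<N$ rows, and construct filters that match it. The rate is governed by the widths of the caps of the two bodies.
- We show that $N$ rows give exact safety, whatever the number of facets. For polytopes, no smaller number does.

Section II states the problem and Section III solves it. Section IV treats a unicycle example, and Section V concludes. The lemmas are proved in the Appendix.

## II. Notation and Problem Formulation

Throughout, $N\ge2$, $|\cdot|$ is the Euclidean norm, and $\mathbb B$ is the unit ball. A *convex body* $B\subset\mathbb R^N$ is a compact convex set with nonempty interior. Its support function is $\sigma_B(\xi)=\max_{x\in B}\xi\cdot x$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

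**Definition 1.** Let $P=\{x:s_k(x)\ge0,\ k=1,\dots,q\}$ be a convex body, where $s_k(x)=b_k-a_k\cdot x$ and $a_k\neq0$. Its *LSE overapproximation* is
$$P_\epsilon=\{x:Z(x)\le q\},\qquad Z(x)=\sum_{k=1}^q e^{-\epsilon s_k(x)}.$$
Its *flatness exponent* is
$$\gamma(P)=\max_{x\in\partial P}\ \max_{|f|=1}\ \min\{s_k(x):a_k\cdot f\ne0\}.$$

The set $P_\epsilon$ is strictly convex because the $a_k$ span $\mathbb R^N$. Taking $x$ inside a facet and $f$ parallel to that facet shows that $\gamma(P)>0$. For a box described with unit normals, $\gamma(P)$ is half the longest side.

**Note 1.** The definition in [1] amounts to $Z\le q-1$, which excludes, for instance, the vertices of a triangle. We use the level $q$ so that $P\subset P_\epsilon$. This replaces $\log q$ by $\log(q+1)$ in [1, Def. 1].

**Lemma 1.** *For $\epsilon\ge1$, with constants independent of $\epsilon$:*

*(a) $P\subset P_\epsilon\subset P+(C/\epsilon)\mathbb B$;*

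*(b) $|\nabla Z|\asymp\epsilon$ on $\partial P_\epsilon$;*

*(c) $\operatorname{dist}(y,P_\epsilon)\le C(Z(y)-q)_+/\epsilon$ for $y\in P_\epsilon+\mathbb B$.*

For $\gamma>0$ and $\epsilon\geq 1$, define
$$\omega_\gamma(\theta)=\epsilon^{-1}\log(1+\theta e^{\gamma\epsilon}).$$
This function is increasing and concave, vanishes at $0$, and is at most $\gamma+1$ on $[0,1]$. Concavity gives $\omega_\gamma(A\theta)\le A\omega_\gamma(\theta)$ for $A\ge1$, and
$$\frac{\omega_\gamma(\theta)}{\theta}\ge\frac{\gamma-\epsilon^{-1}\log(1/\theta_0)}{\theta_0}\qquad(0<\theta\le\theta_0\le1).\tag{1}$$

### A. Problem Formulation

Let $E$ and $O$ be convex bodies. The obstacle $O$ is fixed. The ego set is $p+QE$, with pose $\lambda=(p,Q)\in\mathbb R^N\times SO(N)$ and dynamics
$$\dot p=v,\qquad\dot Q=\Omega Q.$$
The input is $u=(v,\Omega)$, with $\Omega$ skew-symmetric and $|u|^2=|v|^2+\frac12\operatorname{tr}\Omega^\top\Omega$. Holding $u$ for time $t$ leads to the pose $\lambda\oplus tu=(p+tv,e^{t\Omega}Q)$. We write $DF(\lambda)[u]$ for the derivative of $F(\lambda\oplus tu)$ at $t=0$.

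The clearance is $\rho(\lambda)=\operatorname{dist}(p+QE,O)$. It changes at a rate of at most $C|u|$. We are given a safety distance $r>0$, a gain $\alpha>0$, and a speed bound $V>0$.

**Definition 2.** An *$m$-row filter* assigns to a pose $\lambda$ a nonempty set $K(\lambda)$ of inputs defined by at most $m$ affine inequalities. At each time $k\tau$ it receives an arbitrary nominal input of norm at most $V$. It applies the nearest point of $K(\lambda)$ and holds it for time $\tau$.

The map $K$ need not be continuous, and it may depend on $\tau$ and all other parameters. Since projection is nonexpansive, the applied input satisfies
$$|u|\le V+\operatorname{dist}(0,K(\lambda)).\tag{2}$$

**Definition 3.** For $0<\delta<r$, a filter is *$\delta$-accurate* if:

1. every trajectory that starts with $\rho\ge r+\delta$ satisfies $\rho\ge r-\delta$ at all times;
2. $0\in K(\lambda)$ whenever $\rho(\lambda)\ge r+\delta$;
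3. $\operatorname{dist}(0,K(\lambda))\le3\alpha\delta$ whenever $\rho(\lambda)\ge r-\delta$.

The first condition is safety, and the second limits conservatism. The third says that the filter has gain of order $\alpha$: an error of order $\delta$ forces a retreat at a speed of order at most $\alpha\delta$.

**Problem 1.** Determine the periods $\tau$ at which $\delta$-accuracy is achieved by the filter of [1], and by the best $m$-row filter.

## III. Main Results

We use two descriptions of the clearance. First, $\rho$ is the minimum of $Y(\lambda)=|p+Qx-y|$ over $x\in E$ and $y\in O$. If $Y(\lambda)\ge r/2$ and $|u|\le c$, Taylor's theorem gives
$$Y(\lambda\oplus u)=Y(\lambda)+DY(\lambda)[u]+O(|u|^2).\tag{3}$$

Second, let $B$ be either body and $B'$ the other. In the frame of $B'$, the body $B$ occupies $\bar p+\bar QB$. Here $(\bar p,\bar Q)$ equals $(p,Q)$ if $B$ is the ego body, and $(-Q^\top p,Q^\top)$ otherwise. For a unit vector $n$ and a function $\psi$, set
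$$G_{n,\psi}(\lambda)=-\sigma_{B'}(-n)-n\cdot\bar p-\psi(\bar Q^\top n).$$
Separation by hyperplanes gives
$$\rho\ge\max_{|n|=1}G_{n,\sigma_B},\quad\text{with equality when }\rho>0.\tag{4}$$
During a hold, $\bar Q^\top n$ moves at speed at most $|u|$. If the hold starts at $\rho\le2r$ and $\tau|u|\le1$, the first and second derivatives of $(\bar p,\bar Q)$ are $O(|u|)$ and $O(|u|^2)$. These facts also hold for the overapproximations, uniformly in $\epsilon\ge1$.

### A. Loss of Safety Distance Under the LSE Filter

In this subsection $E$ and $O$ are polytopes. Constants may depend on their descriptions and on $r,\alpha,V$.

Let $\rho_\epsilon$ be the distance between $p+QE_\epsilon$ and $O_\epsilon$. Where it is positive, the closest points are unique, so it is differentiable. The *LSE filter* of [1], with a linear gain, imposes $\dot h\ge-\alpha h$ on $h=\frac12(\rho_\epsilon^2-r^2)$. Equivalently,
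$$D\rho_\epsilon(\lambda)[u]\ge\beta(\rho_\epsilon(\lambda)),\qquad\beta(s)=\frac{\alpha(r^2-s^2)}{2s}.\tag{5}$$
The function $\beta$ is decreasing and satisfies $\beta(s)\ge\alpha(r-s)$. On $[r/2,r]$ it also satisfies $\beta(s)\le\frac32\alpha(r-s)$. Translation away from the obstacle at speed $\max(\beta,0)$ is always feasible.

Define the *loss* $\Delta(\epsilon,\tau)=r-\inf\rho_\epsilon$. The infimum runs over all times and all trajectories starting with $\rho_\epsilon\ge r$, and a trajectory is stopped if $\rho_\epsilon$ reaches zero. In continuous time the loss is zero. Under sampling it depends on how far a closest point moves when the normal turns slightly, which the next two lemmas determine.

**Lemma 2.** *Let $\epsilon\ge1$ and $\theta\le c$. If the outer unit normals at $x,y\in\partial P_\epsilon$ differ by at most $\theta$, then $|x-y|\le C\omega_{\gamma(P)}(\theta)$.*

**Lemma 3.** *For all large $\epsilon$ there are $x\in\partial P_\epsilon$ and a unit vector $f$ tangent to $P_\epsilon$ at $x$ such that*
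$$\operatorname{dist}(x+tf,P_\epsilon)\le\theta|t|/4\quad\text{whenever }0<\theta\le1,\ |t|\le c\,\omega_{\gamma(P)}(\theta).$$

**Theorem 1.** *Let $\Gamma=\min\{\gamma(E),\gamma(O)\}$. There are $\epsilon_0,\tau_0>0$ such that, uniformly for $\epsilon\ge\epsilon_0$ and $0<\tau\le\tau_0$,*
$$\Delta(\epsilon,\tau)\asymp\frac1\epsilon\log\left(1+\tau e^{\Gamma\epsilon}\right).$$

*Proof.* Write $\omega=\omega_\Gamma$, and take $\alpha\tau_0\le1$.

*Upper bound.* Let $B$ be the overapproximation of a polytope attaining $\Gamma$. Consider a hold starting at a pose $\lambda$ with $r/2\le\rho_\epsilon\le2r$. By (2), the applied input has $|u|\le U:=V+\alpha r$.

Let $n$ attain the maximum in (4), and put $g(t)=G_{n,\sigma_B}(\lambda\oplus tu)$. Then $g(t)\le\rho_\epsilon(\lambda\oplus tu)$ for all real $t$, with equality at $t=0$. Hence
$$g'(0)=D\rho_\epsilon(\lambda)[u]\ge\alpha(r-\rho_\epsilon(\lambda)).$$
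The gradient $\nabla\sigma_B(\xi)$ is the boundary point of $B$ with normal $\xi$. So Lemma 2 and (1) give, for $0\le t\le\tau$,
$$|g'(t)-g'(0)|\le C\omega(U\tau)+C\tau\le\alpha\kappa,\qquad\kappa:=C\omega(\tau).$$
It follows that
$$\rho_\epsilon(\lambda\oplus tu)\ge(1-\alpha t)\rho_\epsilon(\lambda)+\alpha t(r-\kappa).$$
A hold starting at $\rho_\epsilon>2r$ stays above $r$ if $\tau_0$ is small. If $\kappa\le r/2$, induction therefore gives $\Delta\le\kappa$. Otherwise $\Delta\le r<2\kappa$.

*Lower bound.* We rock the ego body so that the clearance rises in the first half of every hold, yet falls from each sample to the next.

Put $\theta=c_1\tau$ and $\ell=c_2\omega(\theta)$. Choose $c_2$ so that $\ell\le1$ and Lemma 3 applies to both polytopes for $|t|\le\ell$. The constant $c_1\le1$ is fixed below. Let $(x,f)$ and $(y,f')$ be given by that lemma for $E_\epsilon$ and $O_\epsilon$, and let $\nu$ and $n$ be the outer normals at $x$ and $y$.

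After changing the sign of $f$ if necessary, choose $Q_0\in SO(N)$ with $Q_0\nu=-n$ and $Q_0f=f'$. Set $J=nf'^\top-f'n^\top$ and
$$\lambda(d,\phi)=\left(y+dn-e^{\phi J}Q_0x,\ e^{\phi J}Q_0\right).$$
For $d\geq0$ we have $\rho_\epsilon(\lambda(d,0))=d$. In the pose $\lambda(d,\pm\theta)$, the point $x\mp\ell f$ is placed at $y+(d-\ell\sin\theta)n\mp\ell\cos\theta\,f'$. Compare it with $y\mp\ell f'$. For $d\ge r/2$ and small $\theta$, Lemma 3 gives
$$\rho_\epsilon(\lambda(d,\pm\theta))\le d-\ell\sin\theta+\ell(1-\cos\theta)+\frac{\ell\theta}2\le d-\frac{\ell\theta}3.\tag{6}$$

Take any $d_0\ge3r$, and put
$$d_k=d_0-k\ell\theta/3,\qquad\lambda_k=\lambda(d_k,(-1)^k\theta).$$
Let $u_k$ be the input with angular part $(-1)^{k+1}2\theta J/\tau$ and with $\lambda_k\oplus\tau u_k=\lambda_{k+1}$. Then $|\tau u_k|\le C\theta$, and we fix $c_1$ so that $|u_k|\le V$.

Suppose that $d_k\ge r/2$ and $\rho_\epsilon(\lambda_k)\ge r/2$. The halfway pose $\lambda_k\oplus\frac\tau2u_k$ differs from $\lambda(d_k-\ell\theta/6,0)$ by a translation of size $O(\theta^2)$. By (6), the first half of the hold increases $\rho_\epsilon$ by at least $\ell\theta/6-C\theta^2$.

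Apply (3) to the closest points at $\lambda_k$. Their distance $Y$ bounds $\rho_\epsilon$ from above, and has the same value and derivative at $\lambda_k$. Thus
$$D\rho_\epsilon(\lambda_k)[u_k]\ge\frac2\tau\left(\frac{\ell\theta}6-C\theta^2\right)\ge\frac{c_1\ell}6.$$
The last inequality holds because, by (1), $\ell/\theta$ is as large as we wish once $\tau_0$ is small and $\epsilon_0$ is large.

Let $\kappa'=\min\{r/2,\ c_1\ell/(9\alpha)\}$. The input $u_k$ satisfies (5) as long as $\rho_\epsilon(\lambda_k)\ge r-\kappa'$. If it is supplied as the nominal input, the filter passes it unchanged. Now $d_k$ decreases by a fixed small amount at every step, and $\rho_\epsilon(\lambda_k)\le d_k$ while $d_k\geq0$. The trajectory therefore reaches $\rho_\epsilon<r-\kappa'$. Since $\omega$ is bounded, $\kappa'\ge c\,\omega(\tau)$. ∎

In particular, the loss is $O(1/\epsilon)$ if and only if $\tau=O(e^{-\Gamma\epsilon})$. This limits what any tuning of $\epsilon$ can achieve.

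**Corollary 1.** *For small $\tau$ and any $\epsilon>0$, the LSE filter is $\delta$-accurate only if $\delta\ge c/\log(1/\tau)$. The choice $\epsilon=\Gamma^{-1}\log(1/\tau)$ achieves $\delta=C/\log(1/\tau)$.*

*Proof.* Lemma 1 gives $0\le\rho-\rho_\epsilon\le C_0/\epsilon$. By the bounds on $\beta$, Definition 3 holds whenever
$$\max\{C_0/\epsilon,\Delta\}\le\delta\le r/4.\tag{7}$$
Together with Theorem 1, this proves the second claim.

For the first claim, let $\epsilon\geq\epsilon_0$, enlarging $\epsilon_0$ if needed. At a fixed point inside a facet of $E$ some $s_k$ is positive, so $Z\le q-\frac12$ there. Hence $E_\epsilon$ protrudes by at least $c/\epsilon$ beyond that point. Make it the closest point to $O$, at distance $r+\delta$. Condition 2 then forces $\delta\ge c/\epsilon$.

The rocking trajectory gives $\delta\ge c\,\omega_\Gamma(\tau)-C_0/\epsilon$. Combining the two bounds gives $\delta\ge c(1/\epsilon+\omega_\Gamma(\tau))$. Either $\epsilon\le2\Gamma^{-1}\log(1/\tau)$ or $\omega_\Gamma(\tau)\ge\Gamma/2$, and the claim follows in both cases. Finally, if $\epsilon<\epsilon_0$, the power mean inequality gives $E_\epsilon\supset E_{\epsilon_0}$, so condition 2 forces $\delta\ge c$. ∎

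The exponential cost comes from the flatness of $P_\epsilon$. Bulging the faces, in the spirit of [5], removes it.

**Corollary 2.** *For both polytopes, replace $P_\epsilon$ by*
$$\tilde P_\epsilon=\Big\{x:Z(x)+|x|^2\le q+\max_{z\in P}|z|^2\Big\},$$
*and take $\epsilon=\tau^{-1/2}$. For small $\tau$, the filter (5) is then $C\sqrt\tau$-accurate.*

*Proof.* The proof of Lemma 1(a) applies to $\tilde P_\epsilon$. The function $\tilde Z=Z+|x|^2$ has gradient $O(\epsilon)$ on this set. Suppose the normals $\xi,\xi'$ at boundary points $x,y$ differ by at most $\theta$. The numbers $\xi\cdot(x-y)$ and $\xi'\cdot(y-x)$ are nonnegative, with sum at most $\theta|x-y|$. Therefore
$$2|x-y|^2\le(\nabla\tilde Z(x)-\nabla\tilde Z(y))\cdot(x-y)\le C\epsilon\theta|x-y|.$$
With this estimate in place of Lemma 2, the upper bound argument of Theorem 1 gives $\Delta\le C\epsilon\tau$. Now apply (7). ∎

### B. A Lower Bound for Fewer Than $N$ Constraints

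We next show that no other barrier improves on Corollary 2. From here on, $E$ and $O$ are arbitrary convex bodies. The constants in Theorems 2–4 depend only on $E$, $O$ and $r$.

**Definition 4.** A *cap* of $B$ of depth $\delta$, with unit direction $\nu$, is the set $\{x\in B:\nu\cdot x\ge\sigma_B(\nu)-\delta\}$. Let $w_m(B,\delta)$ be the largest radius of an $m$-dimensional disc contained in such a cap. Put
$$w_m(\delta)=\min\{w_m(E,\delta),w_m(O,\delta)\}.$$

**Assumption 1.** We have $1\le m\le N-1$ and $6\alpha\delta\le V$. Both $\delta$ and $\alpha\tau$ are below a sufficiently small constant.

**Theorem 2.** *There are constants $A,C$ such that the following holds under Assumption 1. If $w_m(\delta)^2\ge A\delta$ and some $m$-row filter is $\delta$-accurate, then*
$$\tau\le C\,\frac{\alpha\delta^2}{V^2w_m(\delta)^2}.$$

The proof treats filtering as a game in which the filter leaves a direction free and the nominal input picks a sign. This idea comes from Spencer's balancing games [12] and the curvature game of Kohn and Serfaty [13].

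*Proof.* Write $w=w_m(\delta)$. We take $A\ge1$, so that $\delta/w\le\sqrt\delta$.

*Step 1: the initial pose.* Choose $m$-dimensional discs of radius $w$ in caps of $E$ and $O$ of depth $\delta$. Denote the cap directions by $\nu,\nu'$ and the disc centers by $x_0,y_0$. Let $f_1,\dots,f_m$ and $f_1',\dots,f_m'$ be orthonormal frames of the discs. Then $|\nu\cdot f_j|\le\delta/w$ and $|\nu'\cdot f_j'|\le\delta/w$.

Apply Gram–Schmidt to $(\nu,f_1,\dots,f_m)$ and to $(-\nu',f'_1,\dots,f'_m)$. After changing the sign of $f_1'$ if necessary, we obtain $Q\in SO(N)$ with $Q\nu=-\nu'$ and $|Qf_j-f_j'|\le C\delta/w$. Choose $p$ so that $p+Qx_0-y_0=(r+3\delta)\nu'$. This pose has $\rho\ge r+\delta$.

For $j\ge1$, set $x_j=x_0+wf_j$ and $y_j=y_0+wf_j'$. At any pose, and for $0\le j\le m$, define
$$d_j=p+Qx_j-y_j,\qquad X_j=|d_j|-(r-\delta),\qquad S=\sum_{j=0}^m X_j.$$
Initially $S\le M\delta$ for some constant $M\ge1$. By accuracy, all $X_j$ remain nonnegative along every trajectory from this pose.

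*Step 2: a free direction.* Consider any pose with $\rho\ge r-\delta$ and $S\le2M\delta$. We claim that there is an input $\hat u$, annihilated by the linear parts of all $m$ rows, such that
$$|\hat u|\le1,\qquad|DX[\hat u]|\ge c_1w.\tag{8}$$

Let $\rho n$ be the point of least norm in $p+QE-O$. The two bodies are separated by a slab of width $\rho$ normal to $n$. The distances from $p+Qx_j$ and $y_j$ to this slab add up to $n\cdot d_j-\rho$, and
$$0\le n\cdot d_j-\rho\le|d_j|-\rho\le2M\delta.$$
It follows that $|n\cdot Qf_j|\le2M\delta/w\le C\sqrt\delta$. It also follows that $n_j=d_j/|d_j|$ satisfies $n\cdot n_j\ge1-C\delta$, so $|n_j-n|\le C\sqrt\delta$.

For $t=(t_0,\dots,t_m)$, define an input $u=(v,\Omega)$ by
$$f=\sum_{j=1}^mt_jQf_j,\qquad\Omega=nf^\top-fn^\top,\qquad v=wt_0n-\Omega Qx_0.$$
Then $|u|\le C|t|$ and $\Omega Qf_j=t_jn-(n\cdot Qf_j)f$. Since $DX_j[u]=n_j\cdot(v+\Omega Qx_j)$, we get
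$$DX[u]=w\,(t_0,\ t_0+t_1,\ \dots,\ t_0+t_m)+O(w\sqrt\delta\,|t|).$$
For small $\delta$ this vector has norm at least $cw|t|$. The rows impose only $m$ homogeneous linear conditions on the $m+1$ entries of $t$. A suitably scaled nonzero solution gives (8).

*Step 3: a decreasing potential.* Define
$$\Psi=6M\delta S-|X|^2,\qquad\eta=\min\{c_1\tau Vw/2,\ \delta/(2N)\}.$$
At a pose as in Step 2, let $u'$ be a multiple of $\hat u$ with $|DX[\tau u']|=\eta$. Then $|\tau u'|\le\eta/(c_1w)$, so $|u'|\le V/2$. Condition 3 provides $u^0\in K(\lambda)$ with $|u^0|\le3\alpha\delta\le V/2$.

Both inputs $u^0\pm u'$ lie in $K(\lambda)$ and have norm at most $V$. Either one, supplied as the nominal input, is applied unchanged. By (3), the two possible next values of $X$ are
$$X^\pm=X\pm DX[\tau u']+O(\zeta),\qquad\zeta=\alpha\tau\delta+\frac{\eta^2}{w^2}\le\Big(\alpha\tau+\frac1A\Big)\delta.$$
For large $A$ and small $\alpha\tau$, either choice changes $S$ by at most $\delta$. Since $|X|\le2M\delta$, we also have
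$$\tfrac12(\Psi^++\Psi^-)\le\Psi-\eta^2+C\delta\zeta\le\Psi-\tfrac12\eta^2+C_2\alpha\tau\delta^2.$$

Suppose that $\eta^2>2C_2\alpha\tau\delta^2$. Then one of the two signs decreases $\Psi$ by at least a fixed positive amount, and we always choose that sign. After the step, $S\le3M\delta$. Since $X\ge0$, we have $|X|\le S$, and hence
$$0\le3M\delta S\le\Psi\le\Psi_{\rm initial}\le6M^2\delta^2.$$
So $S\le2M\delta$ again, and the step can be repeated forever. This contradicts $\Psi\ge0$.

Therefore $\eta^2\le2C_2\alpha\tau\delta^2$. For small $\alpha\tau$ this excludes $\eta=\delta/(2N)$. So $\eta=c_1\tau Vw/2$, and the theorem follows. ∎

### C. Filters That Attain the Optimal Rate

A cap that contains no large $m$-dimensional disc has at most $m-1$ long directions. We handle these with the $m$ vertices of a simplex, and smooth the remaining directions.

**Lemma 4.** *Let $1\le m\le N-1$, $w=w_m(B,\delta)$ and $\vartheta=\delta/(2Nw)$. For small $\delta$ we have $c\sqrt\delta\le w\le C$. There is a constant $C_B$ such that every unit vector $\nu$ admits $z_1,\dots,z_m\in C_B\mathbb B$ with*
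$$\sigma_B(\xi)\le\sigma_B(\nu)+\delta+\max_jz_j\cdot(\xi-\nu)\quad\text{for all }|\xi-\nu|\le\vartheta.\tag{9}$$

**Theorem 3.** *Under Assumption 1, a $\delta$-accurate $m$-row filter exists whenever*
$$\tau\le c\,\frac{\alpha\delta^2}{V^2w_m(\delta)^2}.$$
*For $r+\delta\le\rho\le2r$, this filter admits every input of norm at most $c\alpha(\rho-r-\delta)$.*

*Proof.* Let $B$ be a body attaining $w=w_m(\delta)$. Call a tuple $(\nu,z_1,\dots,z_m)$ as in Lemma 4 a *certificate*. The certificates form a compact set. We add a quadratic penalty, as is usual in sample-and-hold feedback [14], and put
$$\psi_j(\xi)=\sigma_B(\nu)+z_j\cdot(\xi-\nu)+4\delta\vartheta^{-2}|\xi-\nu|^2.$$
Let $H(\lambda)$ be the maximum of $\min_jG_{n,\psi_j}(\lambda)$ over unit vectors $n$ and certificates for which $\xi=\bar Q^\top n$ satisfies $|\xi-\nu|\le\vartheta$. By (4) and (9),
$$\min_jG_{n,\psi_j}\le\rho+\delta-4\delta\vartheta^{-2}|\xi-\nu|^2.$$
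Thus $H\le\rho+\delta$. When $\rho>0$, the optimal $n$ in (4) together with $\nu=\xi$ gives $H\ge\rho$. Every maximizer then has $|\xi-\nu|\le\vartheta/2$.

Choose a maximizer at each pose, and define
$$K(\lambda)=\{u:DG_{n,\psi_j}(\lambda)[u]\ge\alpha(r+\delta-H(\lambda)),\ j=1,\dots,m\}.$$
Condition 2 follows from $H\ge\rho$. There is a unit translation that increases all $G_{n,\psi_j}$ at unit rate, which gives condition 3. By (2), the applied input has $|u|\le2V$ whenever $\rho\ge r-\delta$.

On $|\xi-\nu|\le\vartheta$ we have $|\nabla\psi_j|\le C_B+16Nw\le C$. The rows therefore have bounded norm for $\rho\le2r$, which proves the last assertion of the theorem.

It remains to prove safety. The hypothesis gives $(\tau V)^2\le c\,\alpha\tau\,\delta^2/w^2$, so $2\tau V\le\vartheta/2$. Hence the chosen maximizer remains admissible throughout the hold. Moreover, $\|\nabla^2\psi_j\|=32N^2w^2/\delta$ and $w^2/\delta\ge c$. For a hold starting at $r-\delta\le\rho\le2r$, Taylor's theorem gives
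$$H(\lambda\oplus tu)\ge H(\lambda)+\alpha t(r+\delta-H(\lambda))-Ct\tau V^2w^2/\delta\ge(1-\alpha t)H(\lambda)+\alpha tr.$$
A hold starting at $\rho>2r$ keeps $\rho\ge r$, because $\tau V\le\vartheta\le C\sqrt\delta$. So $H\ge r$ is preserved, and $\rho\ge r-\delta$ at all times. ∎

With $N$ rows the tradeoff disappears. The construction uses the motion bound of conservative advancement in collision detection [15]. Let $\rho n$ be the point of least norm in $p+QE-O$, and let $R_E=\max_{x\in E}|x|$. Let $l_1,\dots,l_N$ be the vertices of a regular simplex in $n^\perp$, centered at the origin and with inradius $R_E$.

**Theorem 4.** *If $\alpha\tau\le1$, the filter*
$$K(\lambda)=\{(v,\Omega):n\cdot(v+\Omega l_j)\ge\alpha(r-\rho(\lambda)),\ j=1,\dots,N\}$$
*leaves $\{\rho\ge r\}$ invariant. On this set it admits every input of norm at most $c\alpha(\rho-r)$. It is $\delta$-accurate for every $\delta\in(0,r)$ and every $V$.*

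*Proof.* We have $\Omega n\in n^\perp$ and $n\cdot\Omega l_j=-(\Omega n)\cdot l_j$. The rows therefore imply $n\cdot v-R_E|\Omega n|\ge\alpha(r-\rho(\lambda))$. For every $x\in E$, throughout the hold,
$$\frac d{dt}\,n\cdot(p+tv+e^{t\Omega}Qx)=n\cdot v-(\Omega n)\cdot e^{t\Omega}Qx\ge\alpha(r-\rho(\lambda)).$$
Hence $\rho(\lambda\oplus tu)\ge(1-\alpha t)\rho(\lambda)+\alpha tr$, which proves invariance. The other claims hold because the rows have bounded norm and the input $(\alpha(r-\rho)_+n,0)$ is feasible. ∎

**Corollary 3.** *Fix two polytopes in $\mathbb R^N$, and fix $r,\alpha,V$. As $\tau\to0$, the best accuracy of an $m$-row filter has order $\sqrt\tau$ for $1\le m\le N-1$. For $m\ge N$, every accuracy is attainable.*

*Proof.* A cap in the direction of a facet normal contains that facet, so $w_m(\delta)\asymp1$ for $m\le N-1$. Apply Theorems 2–4. ∎

**Remark 1.** Other shapes give other laws. For two superellipsoids $\{\sum_i|x_i|^a\le1\}$ with $a>2$, Clarkson's inequality and the caps along the axes give $w_m(\delta)\asymp\delta^{1/a}$. The best accuracy for $m<N$ is then of order $\tau^{a/(2a-2)}$. For two capsules in $\mathbb R^3$, we have $w_1\asymp1$ and $w_2\asymp\sqrt\delta$. One row gives order $\sqrt\tau$, and two rows give $O(\tau)$. When $w_m(\delta)^2<A\delta$, we claim only the sufficient condition of Theorem 3.

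## IV. A Unicycle Example

The lower bounds above choose the nominal input adversarially. This section shows that the LSE filter can also generate the rocking by itself. We use the unicycle model of [1], and solve the closed loop asymptotically rather than simulating it.

The ego body is $[-L,L]^2$ with $L\le1$, described with unit normals. The obstacle is the wall $\{x_1\ge0\}$, which equals its own overapproximation. The dynamics are $\dot p=v(\cos\theta,\sin\theta)$ and $\dot\theta=\varpi$. The output point lies one unit ahead of the center, and its nominal velocity is the constant $(V,0)$. The filter thus projects $(v,\varpi)=(V\cos\theta,-V\sin\theta)$ onto the constraint (5) and holds the result.

**Theorem 5.** *Fix $0<\ell<L$ and $0<z_0<V\ell/(1+\ell^2)$. Let $\tau=e^{-(L-\ell)\epsilon}$, and start at $\rho_\epsilon=r$ and $\theta=\tau z_0$. As $\epsilon\to\infty$, the clearance converges uniformly on bounded time intervals to the solution of*
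$$\dot{\bar\rho}=\frac{\beta(\bar\rho)-V\ell^2}{1+\ell^2},\qquad\bar\rho(0)=r.\tag{10}$$
*This solution decreases to $\sqrt{r^2+a^2}-a$, where $a=V\ell^2/\alpha$.*

For instance, take $L=V=\alpha=1$, $\ell=\frac12$ and $r=0.1$. The limiting clearance is about $0.019$. Four fifths of the safety distance are lost, although the update rate $e^{\epsilon/2}$ grows exponentially.

**Lemma 5.** *Let $\sigma(\theta)=\sigma_{E_\epsilon}(\cos\theta,\sin\theta)$. Uniformly for $z$ in compact subsets of $(0,\infty)$, we have $\sigma'(\tau z)\to\ell$ and $\epsilon\tau z\,\sigma''(\tau z)\to1$.*

*Proof of Theorem 5.* The function $\sigma$ is even, and $\rho_\epsilon=-p_1-\sigma(\theta)$. Solving the QP gives $v=(V-\mu)\cos\theta$ and $\varpi=-V\sin\theta-\mu\sigma'$, where
$$\mu=\frac{(V\cos^2\theta-V\sigma'\sin\theta+\beta(\rho_\epsilon))_+}{\cos^2\theta+\sigma'^2}.$$
Let $\rho_k$ and $\theta_k$ be the sampled values of $\rho_\epsilon$ and $\theta$. Put
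$$z_k=(-1)^k\theta_k/\tau,\qquad W_k=V+\beta(\rho_k),\qquad g(z)=\frac{\sigma'(\tau z)}{1+\sigma'(\tau z)^2}.$$
Let $g_0=\ell/(1+\ell^2)$ and $d=|Vg_0-2z_0|$, so that $d<Vg_0$. The interval $I=[(Vg_0-d)/4,\ 2Vg_0]$ contains $z_0$. By Lemma 5 and $\ell<1$, we have $g\to g_0$ and $g'\asymp1/\epsilon$ on $I$.

Fix a time horizon. Stop at the first $k$ for which $z_k\notin I$ or $|\rho_k-\bar\rho(k\tau)|>\kappa$. Here $\kappa>0$ is a constant small enough that, before stopping, $\rho_k$ is bounded away from zero and $W_k\ge V/2$. Until then,
$$z_{k+1}=W_kg(z_k)-z_k+O(\tau),\qquad p_{1,k+1}=p_{1,k}+\tau\Big(V-\frac{W_k}{1+\ell^2}+o(1)\Big).$$
Since $\rho_k=-p_{1,k}-\sigma(0)+O(\tau)$, the second recursion is a consistent Euler scheme for (10). The discrete Gronwall inequality gives $\rho_k=\bar\rho(k\tau)+o(1)$, up to and including the stopping index. In particular, $V-o(1)\le W_k\le2V+o(1)$. We also have $W_{k+1}-W_k=O(\tau)$.

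Subtracting consecutive instances of the first recursion gives
$$|z_{k+1}-z_k|\le(1-c/\epsilon)|z_k-z_{k-1}|+C\tau.$$
Since $|z_1-z_0|\to d$ and $\epsilon\tau\to0$, it follows that $|z_{k+1}-z_k|\le d+o(1)$. Also $z_{k+1}+z_k=W_kg_0+o(1)$. Therefore
$$Vg_0-d-o(1)\le2z_{k+1}\le3Vg_0+o(1),$$
so $z_{k+1}\in I$. For large $\epsilon$, the stopping rule is never triggered.

The clearance changes by $O(\tau)$ during a hold, and $\rho-\rho_\epsilon=O(1/\epsilon)$. This proves the convergence. The limit of $\bar\rho$ is the positive root of $\beta(s)=V\ell^2$. ∎

## V. Conclusion

For polytopes and a fixed gain, the LSE filter enforces a safety distance with accuracy of order $1/\log(1/\tau)$. A quadratic term improves this to $\sqrt\tau$, which is optimal among all filters with fewer than $N$ affine constraints. With $N$ constraints the safety distance is enforced exactly. The lower bounds concern loss of the prescribed distance, which need not mean contact. The corresponding rates for acceleration-controlled bodies remain open.

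## VI. Appendix

**Proof of Lemma 1.** Fix a point $x_c$ with $s_k(x_c)\ge s_*>0$ for all $k$.

(a) On $P$, each term of $Z$ is at most $1$, so $P\subset P_\epsilon$. On $P_\epsilon$ we have $s_k\ge-b$, where $b=\epsilon^{-1}\log q$. Hence $P_\epsilon\subset x_c+(1+b/s_*)(P-x_c)$.

(b) The function $F=\epsilon^{-1}\log(Z/q)$ is convex, and $F(x_c)\le-s_*$. For $x\in\partial P_\epsilon$ this gives $\nabla F(x)\cdot(x-x_c)\ge s_*$. Also, $\nabla F$ is a convex combination of the $a_k$. Thus $|\nabla F(x)|\asymp1$, and $\nabla Z(x)=\epsilon q\nabla F(x)$.

(c) If $F(y)>0$, then $y+t(x_c-y)\in P_\epsilon$ for $t=F(y)/(F(y)+s_*)$. Now use $F\le(Z-q)/(q\epsilon)$. ∎

**Proof of Lemma 2.** Assume $\ell=|x-y|>0$. Let $z=(x+y)/2$, and let $\xi,\xi'$ be the two normals. The numbers $\xi\cdot(x-y)$ and $\xi'\cdot(y-x)$ are nonnegative, with sum at most $\theta\ell$. With $t_k=\epsilon a_k\cdot(x-y)$, Lemma 1(b) gives
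$$\sum_ke^{-\epsilon s_k(z)}\,2t_k\sinh(t_k/2)=(\nabla Z(x)-\nabla Z(y))\cdot(x-y)\le C\epsilon\theta\ell.\tag{11}$$
Every term on the left is nonnegative.

There is a point $z'\in\partial P$ with $|z-z'|\le\theta\ell+C/\epsilon$. If $z\notin P$, this follows from Lemma 1(a). If $z\in P$, it follows because $z$ is within $\theta\ell$ of the hyperplane supporting $P_\epsilon$ at $x$.

By the definition of $\gamma=\gamma(P)$, the vectors $a_k$ with $s_k(z')\le\gamma$ span $\mathbb R^N$. There are only finitely many spanning subfamilies. Hence one of these indices satisfies $|t_k|\ge4c_0\epsilon\ell$, for a constant $c_0>0$. Keeping only that term in (11) yields
$$e^{-\gamma\epsilon-C\theta\epsilon\ell}\sinh(2c_0\epsilon\ell)\le C\theta.$$
When $C\theta\le c_0$, this implies $e^{c_0\epsilon\ell}-1\le C\theta e^{\gamma\epsilon}$. Thus $c_0\ell\le\omega_\gamma(C\theta)\le C\omega_\gamma(\theta)$. ∎

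**Proof of Lemma 3.** Let $(x^*,f^*)$ attain $\gamma=\gamma(P)$. Move from $x^*$ along an outer normal of $P$ until reaching $x\in\partial P_\epsilon$. Then $|x-x^*|\le C/\epsilon$. The weights $\pi_k=e^{-\epsilon s_k(x)}$ are at most $q$, and they are at most $Ce^{-\gamma\epsilon}$ when $a_k\cdot f^*\ne0$.

Hence $|\nabla Z(x)\cdot f^*|\le C\epsilon e^{-\gamma\epsilon}$. By Lemma 1(b), there is a unit tangent vector $f$ with $|f-f^*|\le Ce^{-\gamma\epsilon}$. It follows that $\pi_k(a_k\cdot f)^2\le Ce^{-\gamma\epsilon}$ for every $k$. Taylor's theorem now gives
$$Z(x+tf)-q\le C\epsilon^2t^2e^{C\epsilon|t|}e^{-\gamma\epsilon}.$$
For $|t|\le1$ and a large constant $C_1$, Lemma 1(c) yields
$$\operatorname{dist}(x+tf,P_\epsilon)\le C\epsilon t^2e^{C\epsilon|t|}e^{-\gamma\epsilon}\le\frac{|t|}4\left(e^{C_1\epsilon|t|}-1\right)e^{-\gamma\epsilon}.$$
The lemma follows with $c=1/\max\{C_1,\gamma+1\}$. ∎

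**Proof of Lemma 4.** A largest ball in $B$, of radius $r_0$, touches $\partial B$. The cap in the direction of a touching point contains an $(N-1)$-dimensional disc of radius $\sqrt{r_0\delta}$ when $\delta\le r_0$. Hence $\sqrt{r_0\delta}\le w\le\operatorname{diam}B$.

John's theorem [16] states that a convex body in $\mathbb R^N$ contains an ellipsoid whose dilate by $N$ about its center contains the body. Apply it to the cap of depth $\delta$ and direction $\nu$. The $m$-th longest semiaxis of the ellipsoid is at most $w$. Let $\mathcal L$ be the linear span of the directions of its $m-1$ longest axes. The difference of any two points of the cap is then within $2Nw$ of $\mathcal L$.

Let $x_0$ maximize $\nu\cdot x$ over $B$. For $x\in B$, put $t=\nu\cdot(x_0-x)$. The point $x_0+(x-x_0)/\max\{1,t/\delta\}$ lies in the cap, so
$$\operatorname{dist}(x-x_0,\mathcal L)\le2Nw\max\{1,t/\delta\}.$$
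Choose $l_1,\dots,l_m\in\mathcal L$, of norm at most $N\operatorname{diam}B$, whose convex hull contains $\mathcal L\cap(\operatorname{diam}B)\mathbb B$. Split $x-x_0$ into its components in $\mathcal L$ and $\mathcal L^\perp$. For $|\xi-\nu|\le\vartheta$ this gives
$$\xi\cdot(x-x_0)\le-t+\max\{\delta,t\}+\max_jl_j\cdot(\xi-\nu)\le\delta+\max_jl_j\cdot(\xi-\nu).$$
Thus (9) holds with $z_j=x_0+l_j$. ∎

**Proof of Lemma 5.** The boundary point $(x_1,x_2)$ of $E_\epsilon$ with normal $(\cos\theta,\sin\theta)$ satisfies
$$\cosh\epsilon x_1+\cosh\epsilon x_2=2e^{\epsilon L},\qquad\sinh\epsilon x_2=\tan\theta\,\sinh\epsilon x_1.$$
For $\theta=\tau z$, these give $\sinh\epsilon x_1\sim2e^{\epsilon L}$ and $\sinh\epsilon x_2\sim2ze^{\epsilon\ell}$. Hence $\sigma'=x_2\cos\theta-x_1\sin\theta\to\ell$.

Differentiate the second equation logarithmically in $\theta$, using $x_1'=-x_2'\tan\theta$. This gives
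$$\epsilon x_2'\,(\coth\epsilon x_2+\tan\theta\coth\epsilon x_1)=\frac1{\sin\theta\cos\theta}.$$
Therefore $x_2'\sim1/(\epsilon\theta)$. Since $\epsilon\theta\to0$, we obtain $\sigma''=x_2'/\cos\theta-\sigma\sim1/(\epsilon\theta)$. ∎

## References

[1] J. Usevitch and J. Sahleen, "Safety for time-varying parameterized sets using control barrier function methods," arXiv:2503.12003, 2025.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conference*, 2019.

[3] A. Thirugnanam, J. Zeng, and K. Sreenath, "Duality-based convex optimization for real-time obstacle avoidance between polytopes with control barrier functions," arXiv:2107.08360, 2021.

[4] Y.-H. Chen, S. Liu, W. Xiao, C. Belta, and M. Otte, "Exact signed-distance control barrier functions via Minkowski operations for safe navigation among polytopes," arXiv:2608.02886, 2026.

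[5] A. Escande, S. Miossec, M. Benallegue, and A. Kheddar, "A strictly convex hull for computing proximity distances with continuous gradients," *IEEE Trans. Robotics*, vol. 30, 2014.

[6] A. Thirugnanam, J. Zeng, and K. Sreenath, "Control barrier functions for collision avoidance between strongly convex regions," arXiv:2306.13259, 2023.

[7] V. M. Gonçalves and P. A. de Souza Campos Rodrigues, "h-NESDF: An infinitely differentiable signed distance between two sets with robotic applications," arXiv:2611.03944, 2026.

[8] J. Breeden, K. Garg, and D. Panagou, "Control barrier functions in sampled-data systems," arXiv:2103.03677, 2021.

[9] A. J. Taylor, V. D. Dorobantu, R. K. Cosner, Y. Yue, and A. D. Ames, "Safety of sampled-data systems with control barrier functions via approximate discrete time models," arXiv:2203.11470, 2022.

[10] G. Bahati, P. Ong, and A. D. Ames, "Sample-and-hold safety with control barrier functions," arXiv:2304.08685, 2023.

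[11] L. Brunke, S. Zhou, and A. P. Schoellig, "Preventing inactive CBF safety filters caused by invalid relative degree assumptions," arXiv:2409.11171, 2024.

[12] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, vol. 23, 1977.

[13] R. V. Kohn and S. Serfaty, "A deterministic-control-based approach to motion by curvature," *Comm. Pure Appl. Math.*, vol. 59, 2006.

[14] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Automatic Control*, vol. 42, 1997.

[15] B. Mirtich, *Impulse-Based Dynamic Simulation of Rigid Body Systems*, Ph.D. thesis, University of California, Berkeley, 1996.

[16] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on His 60th Birthday*, Interscience, 1948.
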